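# Finite Dominating Sets for Nonconvex Planar Location Problems: A Short Proof by Proximal Points

Claude

*Autonomous unpublished manuscript*

**Abstract.** Carrizosa, Hamacher, Klein and Nickel studied the location of one facility in a bounded polygonal region. Their objective is jointly quasiconcave in the location and in $N$ gauge distances, and Lipschitz in the distances. They showed that an $\varepsilon$-optimal location can be found among $O(N^2V^2+NVv)$ candidates. Here $v$ counts the corners of the region, and $V$, of order $\varepsilon^{-1/2}$, depends on the shapes of the unit balls.

We give a short proof in which only one function is approximated, the sum of the distances. If $\varepsilon$ is at most half of the trivial error bound, the proof needs neither polyhedral gauges nor a subdivision into cells, and it lowers the count to $N^{1/2}V^2+N^{1/4}Vv$. For coarser accuracies the same two lemmas give the original count. The candidates can be computed in polynomial time from values and subgradients of the gauges.

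**Key words:** Continuous Location, Gauges, Finite Dominating Sets, Approximation, Proximal Points

## 1. Introduction

A finite dominating set (FDS) turns a continuous location problem into a search through a list. For the Weber problem with polyhedral gauges, such a list is formed by the crossing points of finitely many rays issuing from the demand points [8]. The method remains in use, for instance for multifacility problems [10].

Carrizosa, Hamacher, Klein and Nickel [5] carried it over to a large class of nonconvex problems with arbitrary gauges. Their main result [5, Theorem 4] is an approximation scheme with $O(N^2V^2+NVv)$ candidates. Its proof has four parts:

- an exact FDS for polyhedral gauges;
- a count of the vertices of the resulting grid;
- an estimate for the effect of changing the unit balls;
- the convergence rate of the sandwich algorithm, imported from [4, 12].

We know of no other proof.

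Our proof starts from a simple observation. If a point is written as a convex combination of candidates, each distance has a nonnegative defect in Jensen's inequality. These defects add up to the defect of the *sum* of the distances. It is therefore enough to choose candidates for this one function, and that can be done by completing a square and applying linear programming duality.

The ingredients have predecessors. The use of quasiconcavity in Lemma 1 comes from [5, Theorem 1]. Approximating a convex body through the points nearest to a coarse net is due to Dudley [7] and to Bronshtein and Ivanov [2]; see [9] for a short account. Chan [6] and Yu et al. [13] used that device for arbitrary point sets, and Balázs, György and Szepesvári [1] used a version for convex functions. Lemma 2 adapts it to a nonconvex polygonal domain, with Moreau's proximal points [11] in place of nearest points. Our contribution is this adaptation together with the reduction to a single function. No result of these papers is assumed.

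Section 2 fixes the model. Section 3 contains the proof, and Section 4 shows how to compute the candidates. Section 5 is a supplement, needed only to make the constant in the bound of [5] independent of the gauges at very coarse accuracies.

## 2. The location model – formulation and parameters

Let $S\subset\mathbb R^2$ be a compact polygonal region with more than one point. It need not be convex, and it may be a segment. Its boundary consists of at most $v$ noncrossing edges, whose endpoints are at most $v$ corners. (For nonconvex $S$, this is how we read the quantity $v(S)$ of [5].)

For $k=1,\dots,N$, let $a_k\in\mathbb R^2$, and let $\gamma_k$ be the gauge of a compact convex set $B_k$ with $0$ in its interior. Put
$$g_k(x)=\gamma_k(x-a_k),\qquad g=(g_1,\dots,g_N),\qquad G=g_1+\dots+g_N .$$
The problem is to minimize $F(x)=\Phi(x,g(x))$ over $S$. With $\|\cdot\|$ the Euclidean norm, we assume:

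1. $\Phi:\mathbb R^2\times\mathbb R^N_+\to\mathbb R$ is quasiconcave.
2. There is $L>0$ with $|\Phi(x,u)-\Phi(x,u')|\le L\|u-u'\|$ for all $x\in S$ and $u,u'\in\mathbb R_+^N$.

In [5], $\Phi$ is also nondecreasing in $u$. We do not need this.

An *$\varepsilon$-FDS* is a finite set $X\subseteq S$ with $\min_X F\le F(x)+\varepsilon$ for all $x\in S$. As in [5], our sets depend on $\Phi$ only through $L$.

Let $M$ bound $\|g\|$ at the corners of $S$. Since $\|g\|$ is convex, $\|g\|\le M$ on all of $S$. The corners alone achieve the error $LM$ (see Lemma 1), so the range of interest is $0<\varepsilon<LM$.

Let $R_k$ be the circumference of $B_k$, let $r_k$ be the radius of the largest disc about $0$ in $B_k$, and put $\kappa=\max_k R_k/r_k$. Every $b\in B_k$ has $\|b\|\le R_k/2$, because $B_k$ contains $[0,b]$. Hence
$$\frac{2\|x\|}{R_k}\le\gamma_k(x)\le\frac{\|x\|}{r_k}, \tag{2.1}$$
and by subadditivity $\gamma_k$ is Lipschitz with constant $1/r_k$. For $0<\varepsilon<LM$, set
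$$\delta=\frac{\varepsilon}{LM-\varepsilon},\qquad\text{and let $V$ be any integer with}\quad V\ge\sqrt{8\kappa/\delta}+2. \tag{2.2}$$

This is the parameter $V$ of [5], with two points made precise. The formula preceding [5, Theorem 4] has $\delta+1$ under the root, a misprint for the $\delta$ of the sandwich bound quoted there. It also has $R_k$ in place of $R_k/r_k$, which presumes that $B_k$ contains the unit disc. Under that normalization $\kappa\le\max_kR_k$, so the $V$ of [5] satisfies (2.2). The remark at the end of Section 3 explains why both points matter.

## 3. Approximation results

We first bound the loss incurred when a point is replaced by candidates that surround it.

**LEMMA 1.** *Let $x=\sum_i\lambda_iy_i$ be a convex combination with $x,y_i\in S$, and put $u=\sum_i\lambda_ig(y_i)$. Then $u\ge g(x)$ componentwise, and*
$$\min_iF(y_i)-F(x)\;\le\;L\|u-g(x)\|\;\le\;L\Big(\sum_i\lambda_iG(y_i)-G(x)\Big).$$

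*Proof.* Quasiconcavity gives $\min_iF(y_i)\le\Phi(x,u)$, and the Lipschitz condition gives $\Phi(x,u)\le F(x)+L\|u-g(x)\|$. Each $g_k$ is convex, so the vector $u-g(x)$ is nonnegative. Its norm is therefore at most the sum of its coordinates. □

The right-hand side involves only the function $G$. The next lemma makes it small.

**LEMMA 2.** *Let $H:\mathbb R^2\to\mathbb R$ be Lipschitz with constant $K>0$, let $D$ be the diameter of $S$, and let $m\ge1$ be an integer. There is a set $X\subseteq S$ of at most $m^2+(m+1)v$ points, including the corners, such that every $x\in S$ is a convex combination $\sum_{y\in X}\lambda_yy$ with*
$$\sum_{y\in X}\lambda_yH(y)\le H(x)+\frac{3KD}{m^2}.$$
*If $S$ is a segment, $m+2$ points suffice.*

*Proof.* Replacing $S$ by $S/D$ and $H$ by $H(D\,\cdot)/(KD)$, we may assume $K=D=1$. The *faces* of $S$ are its corners, its edges and, if it has interior points, $S$ itself.

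A face $T$ of dimension $d$ lies in a $d$-dimensional cube of side 1 in its affine hull. Divide the concentric cube of side 2 into $m^d$ equal cubes. For the centre $z$ of each, choose a point $y(T,z)\in T$ that minimizes
$$H(y)+\|y-z\|^2\quad\text{over }y\in T, \tag{3.1}$$
up to an error of $1/m^2$. Let $X$ be the set of chosen points. It contains the corners and has the stated size.

Fix $c\in\mathbb R^2$, and let $p$ minimize $H(x)-c\cdot x$ over $S$. The point $p$ lies in the relative interior of some face $T$. Let $c'$ be the component of $c$ parallel to $T$, so that $c'=0$ if $T$ is a corner. For small $t>0$ we have $p+tc'\in T$, and hence
$$t\|c'\|^2\le H(p+tc')-H(p)\le t\|c'\|.$$
Thus $\|c'\|\le1$, and $p+c'/2$ lies in the cube of side 2. So one of the centres has the form $z=p+c'/2+e$ with $\|e\|^2\le2/m^2$.

Put $y=y(T,z)$ and $h=y-p$, and note that $c'\cdot h=c\cdot h$. Comparing $y$ with $p$ in (3.1) gives
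$$
\begin{aligned}
H(y)-H(p)&\le\|z-p\|^2-\|z-p-h\|^2+1/m^2\\
&=c\cdot h+\|e\|^2-\|e-h\|^2+1/m^2\\
&\le c\cdot h+3/m^2 .
\end{aligned}
$$
By the choice of $p$, it follows that for every $x\in S$ and every $c$,
$$\min_{y\in X}\big(H(y)-c\cdot(y-x)\big)\le H(x)+3/m^2. \tag{3.2}$$

Now consider the linear program
$$\min\Big\{\sum_{y\in X}\lambda_yH(y):\ \lambda\ge0,\ \sum_{y\in X}\lambda_y=1,\ \sum_{y\in X}\lambda_y(y-x)=0\Big\}.$$
It is feasible because $X$ contains the corners. By duality, its value is the maximum over $c$ of the left-hand side of (3.2). □

It remains to insert the parameters of the model.

**THEOREM 3.** *For every $\varepsilon>0$, the problem of Section 2 has an $\varepsilon$-FDS $X$ with*
$$|X|\le m^2+(m+1)v,\qquad m=\Big\lceil\big(3\kappa\sqrt N\,LM/\varepsilon\big)^{1/2}\Big\rceil .$$
*In particular, if $\varepsilon\le LM/2$, then $|X|\le N^{1/2}V^2+N^{1/4}Vv$.*

*Proof.* The function $G$ is Lipschitz with constant $K=\sum_k1/r_k$. Take $p,q\in S$ at distance $D$. By (2.1),
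$$D\le\|p-a_k\|+\|q-a_k\|\le\tfrac12R_k\big(g_k(p)+g_k(q)\big).$$
Dividing by $r_k$ and summing over $k$ gives
$$KD\le\tfrac12\kappa\big(G(p)+G(q)\big)\le\kappa\sqrt N\,M .$$
Apply Lemma 2 with $H=G$. By Lemma 1, the resulting set has error at most $3LKD/m^2\le\varepsilon$.

If $\varepsilon\le LM/2$, then $LM/\varepsilon\le2/\delta$, so $3\kappa LM/\varepsilon\le(V-2)^2$. Hence $m+1\le N^{1/4}(V-2)+2\le N^{1/4}V$. □

*Remark.* The order $1/\varepsilon$ cannot be improved for sets that depend on $\Phi$ only through $L$. Take two Euclidean gauges, a triangle $S$ disjoint from the line through $a_1\ne a_2$, and $\Phi(x,u)=u_1+u_2-c\cdot x$. The Hessian of $G$ is positive definite on $S$. So for $p\in S$ and $c=\nabla G(p)$, every $\varepsilon$-optimal point is within $O(\sqrt\varepsilon)$ of $p$. A set that serves all $c$ must therefore have $\Omega(1/\varepsilon)$ points.

Consequently $V$ has to grow like $\delta^{-1/2}$. Moreover, shrinking $S$, the $a_k$ and the $B_k$ by a common factor leaves this example unchanged while $R_k\to0$. Thus $R_k$ has to be normalized.

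## 4. Finding the candidates by convex minimization

We count real arithmetic operations and queries for a value of $\Phi$ or for a value and a subgradient of a gauge. The numbers $L$, $r_k$ and $R_k$ are given. The proofs above yield the following method.

**ALGORITHM 1.** *(Input: $\varepsilon>0$; Output: an $\varepsilon$-optimal point of $S$.)*

**Step 0:** Compute $m$ as in Theorem 3. Rescale $S$ and $H=G$ as in Lemma 2.

**Step 1:** For every face $T$ and each of its centres $z$, solve (3.1) to accuracy $1/m^2$.

**Step 2:** Undo the scaling, and return a point of least $F$-value among those found.

Only Step 1 needs comment. Split $S$ into $O(v)$ triangles, possibly degenerate. Step 1 then consists of $O(vm^2)$ minimizations of a convex function over a triangle or a segment. On each of these sets, which have diameter at most 1, the function (3.1) is Lipschitz with constant 6. Even scanning a net of mesh $1/(6m^2)$ is therefore enough for a running time polynomial in $N$, $v$, $\kappa$ and $LM/\varepsilon$.

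The centre-of-gravity method is faster. For a continuous convex function $f$ on a convex body in $\mathbb R^d$, it uses one value and one subgradient per step, and after $t$ steps its error is at most $(1-\exp(-1))^{t/d}(\max f-\min f)$ [3, Theorem 2.1]. With this method, Step 1 takes $O(Nvm^2\log(m+1))$ gauge queries. Step 2 evaluates $F$ once per candidate.

## 5. Finding candidates at coarse accuracies

For $\varepsilon>LM/2$, Theorem 3 already gives the bound of [5] with a constant depending on $\kappa$. To remove this dependence, we apply our two lemmas to the grid used in [5].

**THEOREM 4.** *For every $0<\varepsilon<LM$, the problem of Section 2 has an $\varepsilon$-FDS of cardinality $O(N^2V^2+NVv)$, with an absolute implied constant. It can be computed in polynomial time in the sense of Section 4.*

*Proof.* For $\varepsilon\le LM/2$ this follows from Theorem 3. The following argument covers the remaining values, and in fact all of them.

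Apply Lemma 2 to $H=\gamma_k$ on each side of the square $[-1,1]^2$, with $m=V$. On these sides $\gamma_k\ge2/R_k$, so the error $6/(r_kV^2)$ is at most $\delta\gamma_k$. Let $\tilde\gamma_k$ interpolate $\gamma_k$ linearly between consecutive chosen points. On each side it is convex and at least $\gamma_k$. With the weights of Lemma 2 we therefore have
$$\gamma_k(x)\le\tilde\gamma_k(x)\le\sum_y\lambda_y\gamma_k(y)\le(1+\delta)\gamma_k(x).$$
Extend $\tilde\gamma_k$ by positive homogeneity, and put $\tilde g_k(x)=\tilde\gamma_k(x-a_k)$.

Draw the $O(NV)$ lines through the $a_k$ in the chosen directions. On each closed cell $P$ of this grid, $\tilde g$ is affine. Let $X$ consist of the corners of $S$ and the points of $S$ at which a line crosses another line or an edge. This set has the required size and is computable in polynomial time.

A point of $S\cap P$ outside $X$ is the midpoint of a nondegenerate segment in $S\cap P$. So every $x\in S\cap P$ is a convex combination of points of $X\cap P$. The vector $u$ of Lemma 1 then satisfies $u\le\tilde g(x)\le(1+\delta)g(x)$, whence
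$$0\le u-g(x)\le\frac{\delta}{1+\delta}\,u .$$
Since $\|u\|\le M$, Lemma 1 bounds the error by $LM\delta/(1+\delta)=\varepsilon$. □

For polyhedral gauges, the last two paragraphs with $\tilde\gamma_k=\gamma_k$ and $\delta=0$ are the exact FDS argument of [5, Theorem 1].

## 6. Conclusion and future research topics

The approximation scheme of [5] follows from Jensen's inequality for the sum of the distances and from one estimate for proximal points. For $\varepsilon\le LM/2$, this reduces the factors $N^2$ and $N$ in the number of candidates to $N^{1/2}$ and $N^{1/4}$. The separate result of [5] on greedy convex separators is not needed here, and we have not reproved it.

Each of our candidates costs a convex minimization, so a shorter list does not always mean a shorter running time. A computational comparison with the grid method remains to be made. We also leave open whether the powers of $N$ in Theorem 3 are best possible.
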